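# Convex Spherical Cubes: Round Voronoi Cells for the Integer Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct, in every dimension $t$, a convex body of surface area $O(\sqrt t)$ whose integer translates tile $\mathbb R^t$. This matches the isoperimetric lower bound up to a constant factor, and removes the factor $t^{o(1)}$ from the bound of Naor and Regev [14]. The body is the Voronoi cell of $\mathbb Z^t$ with respect to a quadratic form. Rounding to the grid with this cell is a locality-sensitive hash function with exponent $O(1/c^2)$, whereas ordinary rounding has exponent of order $1/c$. We also show that *every* lattice has a Voronoi cell, with respect to a suitable form, whose surface area is within a factor $O(\log^{5/2}t)$ of that of its best fundamental domain, convex or not.

## 1. Introduction

The *lattice tiling* problem is the following: given a lattice in $\mathbb R^t$, find a body of small surface area whose lattice translates tile the space. Such a body, or *cell*, is a rule for rounding points to the lattice. Its surface area determines how often two nearby points are rounded differently after a random rotation and shift. A cell of volume 1 has area $\Omega(\sqrt t)$, by comparison with a ball. The unit cube has area $2t$.

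The difference between balls and cubes is central to *locality-sensitive hashing (LSH)* [12]. Hashing by a grid of cubes amounts to concatenating the one-dimensional functions of [9]. For the $c$-approximate near neighbor problem, it gives a query time exponent $\rho$ of order $1/c$. Andoni and Indyk [2] replaced the grid by the ball partitioning of [7] and obtained $\rho=1/c^2+o(1)$, which is optimal for data-independent hashing [16]. They also proposed hashing by the Voronoi cells of a dense lattice, such as the Leech Lattice, on the grounds that these cells are round. Random lattices were later shown to attain the optimal exponent [6]. When one is free to choose the lattice, convex cells of area $O(\sqrt t)$ follow from the existence of dense lattice packings [8]. See [15] for recent work on the surface area of convex lattice tiles.

This raises the question of whether roundness needs a dense lattice at all, or only a good rounding rule. The basic case is the grid $\mathbb Z^t$, which also arises in the study of parallel repetition [10, 18]. Kindler, O'Donnell, Rao and Wigderson [13] found "spherical cubes", that is, cells for $\mathbb Z^t$ with area $O(\sqrt t)$; see also [1]. Their cells are far from convex. For convex cells, the best bound known to us is $t^{1/2+o(1)}$, due to Naor and Regev [14]. The existence of a convex spherical cube remained open.

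**Our results.** We show that convex spherical cubes exist. For every $t$ there is a positive definite matrix $Q$ such that the rule

$$x\ \mapsto\ \arg\min_{z\in\mathbb Z^t}\ \langle x-z,\,Q(x-z)\rangle$$

has cells of surface area $O(\sqrt t)$ (Theorem 3.5). Used in the lattice-based scheme of [2], this one rule has exponent $\rho(c)=O(1/c^2)$ for all $1<c\le\sqrt t$.

We then consider arbitrary lattices. We show that for every lattice, some rule of the same form comes within a factor $O(\log^{5/2}t)$ of the least area of any cell (Theorem B.4). Thus convexity never costs more than a polylogarithmic factor. For the grid, the same method gives a convex cell with the optimal diameter $O(\sqrt t)$ and area $O(\sqrt t\log^{3/2}t)$ (Theorem B.5). Figure 1 compares the bounds.

These results concern the shape of the cells, and they do not yield a faster nearest neighbor algorithm. We have no way of evaluating our rules other than by a general closest vector computation. The constant in Theorem 3.5 is very large, and we have not tried to optimize it. Also, the cell of that theorem is exponentially long in one direction. We do not know whether a convex cell for $\mathbb Z^t$ can have both area and diameter $O(\sqrt t)$.

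| Paper | Lattice | Convex | Surface area | Comments |
|---|---|---|---|---|
| unit cube | $\mathbb Z^t$ | yes | $2t$ | |
| [13, 1] | $\mathbb Z^t$ | no | $O(\sqrt t)$ | optimal order |
| [14] | $\mathbb Z^t$ | yes | $t^{1/2+o(1)}$ | |
| here | $\mathbb Z^t$ | yes | $O(\sqrt t)$ | optimal order |
| | $\mathbb Z^t$ | yes | $O(\sqrt t\log^{3/2}t)$ | diameter $O(\sqrt t)$ |
| | any | yes | $O(\log^{5/2}t)\cdot$ optimum | |

**Figure 1. Surface area of lattice cells in $\mathbb R^t$.**

### 1.1. Techniques

The usual way to bound the area of a Voronoi cell is through its inradius. If all nonzero lattice vectors have length at least $\lambda$, then the ratio of area to volume is at most $2t/\lambda$. The construction of [14] applies this bound to the kernel of a sparse parity-check matrix, and recurses on the projection of the grid orthogonal to that kernel. The losses incurred in the recursion multiply, which produces the factor $t^{o(1)}$.

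We keep the short vectors, and show that their facets are small. By the divergence theorem, the facet normals of a Voronoi cell, suitably weighted, are spread evenly over all directions (Lemma 3.1). Hence vectors that have a noticeable component in a subspace of low dimension cannot account for much area, however many of them there are. It therefore suffices to find a lattice and a chain of subspaces such that the shorter a facet vector is, the further down the chain it can be detected.

We obtain the chain from a cascade of expanders of geometrically decreasing sizes, as in Spielman's codes [21]. The lattice has a sparse dual basis, like the low-density lattice codes of [20]. A sparse vector in one block of coordinates forces a comparable vector in the next block. Each step weakens the signal by an absolute constant, while the dimension drops by a much larger constant. The contributions to the area then form a convergent geometric series.

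Two issues remain. First, our lattice contains the grid, and the expanders, which act modulo 1, cannot detect grid vectors. We make the lattice finer than the grid by a constant factor, so that no grid vector defines a facet. Second, we need a cell for the grid itself, and our lattice is exponentially denser. We add a superdiagonal of unit entries to the dual basis, a device we take from Paz and Schnorr [17]. The lattice then becomes the image, under a map of norm at most 2, of a grid with *one* more dimension. The final cell is a prism, and its two ends add at most 2 to the area. This last step is a case of the product construction used in [14].

**Arbitrary lattices.** The same identity bounds the ratio of area to volume by $2\operatorname{Tr}Q/\min_{z\ne0}\|Qz\|$. We build a matrix $Q$ of small trace from random projections, one for each scale of length. The number of rows needed at a scale is the logarithm of the number of lattice points at that scale. We control this number using the reverse Minkowski theorem [19].

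## 2. Preliminaries

### 2.1. Notation

We write $\|x\|$ for the Euclidean norm and $e_1,e_2,\dots$ for the standard basis. For a matrix, $\|M\|$ is the operator norm and $\|M\|_F$ is the Frobenius norm. The restriction of a vector $v$ to a set $B$ of coordinates is $v_B$. We also use
$$\|y\|_\circ=\sum_a\operatorname{dist}(y_a,\mathbb Z).$$
This quantity is symmetric, satisfies the triangle inequality, and is unchanged by adding an integer vector. It is at most $\|y\|_1$, with equality if $\|y\|_\infty\le1/2$.

For a body $K$, we denote its volume by $\operatorname{Vol}(K)$ and its surface area by $\operatorname{Sur}(K)$, both taken in the subspace that $K$ spans. For a non-convex set, surface area means perimeter. We put $\sigma(K)=\operatorname{Sur}(K)/\operatorname{Vol}(K)$.

**Fact 2.1.** *If $\Pi$ is a linear bijection between Euclidean spaces and $V$ is a convex body in its range, then $\sigma(\Pi^{-1}V)\le\|\Pi\|\,\sigma(V)$.*

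Indeed, $\Pi$ preserves ratios of volumes and maps the $\epsilon$-neighborhood of $\Pi^{-1}V$ into the $\epsilon\|\Pi\|$-neighborhood of $V$.

We need sparse matrices that do not shrink sparse vectors modulo 1. The next lemma is the restricted isometry property of expanders from [5], with $\|\cdot\|_\circ$ in place of $\|\cdot\|_1$.

**Lemma 2.2.** *Let $\beta\ge1$, and let $k,k'$ be positive integers with $k'\le\beta k$. There is a $k\times k'$ matrix $H$ of nonnegative integers, with all column sums equal to 8, such that*
$$\|Hy\|_\circ\ge4\|y\|_\circ$$
*for every $y\in\mathbb R^{k'}$ with at most $2^{-18}k/\beta$ nonzero coordinates.*

We give the proof in Appendix A.

### 2.2. Problem definition

**Definition 2.3** (Cell)**.** *A* cell *for a full-rank lattice $\Lambda\subset\mathbb R^t$ is a measurable set $K$ of finite perimeter such that almost every point lies in exactly one translate $K+z$, $z\in\Lambda$. We let $\sigma^*(\Lambda)$ be the infimum of $\sigma(K)$ over all cells.*

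Every cell has volume $\det\Lambda$, so minimizing $\sigma$ is the same as minimizing the area. Our goal is to approach $\sigma^*(\Lambda)$ by cells of the following kind.

**Definition 2.4** (Voronoi cell)**.** *For a symmetric positive definite matrix $Q$, let*
$$V_Q(\Lambda)=\{x:\ 2\langle x,Qz\rangle\le\langle z,Qz\rangle\ \text{ for all }z\in\Lambda\}.$$
*A vector $z\in\Lambda$ is* relevant *if its inequality defines a facet, which we denote by $F_z$.*

We use the following standard facts (see, e.g., [8]).

**Fact 2.5.** *The set $V_Q(\Lambda)$ is a centrally symmetric convex polytope and a cell for $\Lambda$. Its facets correspond one-to-one to the relevant vectors. The facet $F_z$ contains $z/2$, has outer unit normal $Qz/\|Qz\|$, and satisfies $F_{-z}=F_z-z$.*

### 2.3. Locality-Sensitive Hashing

A cell $K$ for $\Lambda\subset\mathbb R^t$ defines a family of hash functions on $\mathbb R^d$, for any $d$, as in [2]. Choose a $t\times d$ matrix $G$ with independent $N(0,1/t)$ entries, and a uniformly random shift $s\in K$. The hash value of a point $x$ is the $z\in\Lambda$ for which $Gx+s\in K+z$.

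Two points at distance $\Delta$ collide with probability
$$p(\Delta)=\mathbb E\,\frac{\operatorname{Vol}(K\cap(K+\Delta g))}{\operatorname{Vol}(K)},\qquad g\sim N(0,I/t).$$
Since the data may be rescaled, the exponent of the family is
$$\rho(c)=\inf_{\Delta>0}\frac{\ln 1/p(\Delta)}{\ln 1/p(c\Delta)}.$$
This is the exponent of the number of points in the query time of the data structure of [12]. It is controlled by the surface area.

**Lemma 2.6.** *If $K$ is a convex polytopal cell of volume 1 and area $\kappa\sqrt t$, then $\rho(c)\le10\kappa^2/c^2$ for all $1<c\le\sqrt t$.*

This proof is also in Appendix A.

## 3. Main construction

Fix $t\ge2$ and let $N=t-1$. We first describe an auxiliary lattice $L\subset\mathbb R^N$ and turn its Voronoi cell into a cell for $\mathbb Z^t$. We then prove that both cells have $\sigma=O(\sqrt t)$.

### 3.1. A convex cell for $\mathbb Z^t$

We use the constants
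$$b=3^{26},\qquad\alpha=2^{-20}/b.$$
The construction is summarized in Figure 2.

**Auxiliary lattice.** Let $J=\lfloor\log_bN\rfloor$ and $n_j=\lfloor N/b^j\rfloor$. Divide the coordinates into consecutive blocks
$$B_j=\{N-n_j+1,\dots,N-n_{j+1}\},\qquad0\le j\le J.$$
Let $P_j$ be the orthogonal projection onto the coordinates in $B_j\cup\dots\cup B_J$. Its rank is $n_j$. Since $n_{j+1}\le n_j/2$ and $n_j\ge N/(2b^j)$ for $j\le J$, we have
$$\frac N{4b^j}\le|B_j|\le\frac N{b^j}.\tag1$$

For $1\le j\le J$, apply Lemma 2.2 with $\beta=4b$ to get a matrix $H_j$ with rows indexed by $B_j$ and columns indexed by $B_{j-1}$. Its guarantee holds for vectors with at most $\alpha|B_j|$ nonzero coordinates. Let $H$ be the $N\times N$ matrix with these blocks and zeros elsewhere. It is strictly lower triangular. Let $U$ have ones in the positions $(a,a+1)$ and zeros elsewhere. Define
$$E=H+U,\qquad A=81I-E,\qquad L=A^{-1}\mathbb Z^N,\qquad V=V_I(L).$$

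The entries of $E$ are nonnegative integers, and its column sums are at most 9. Hence $A$ is invertible, and for all $v\in\mathbb R^N$,
$$A^{-1}=\sum_{i\ge0}81^{-i-1}E^i,\qquad72\|v\|_1\le\|Av\|_1\le90\|v\|_1.\tag2$$
In particular, the basis vectors $w_a=A^{-1}e_a$ of $L$ satisfy $\|w_a\|\le1/72$.

**Actual cell.** Let $T=[A\mid-e_N]$, an $N\times t$ integer matrix. Deleting its first column leaves a lower triangular matrix with $-1$ on the diagonal. Therefore $T\mathbb Z^t=\mathbb Z^N$, and the map
$$\Pi=A^{-1}T=[I\mid-w_N]$$
satisfies $\Pi\mathbb Z^t=L$ and $\|\Pi\|\le2$. The kernel of $\Pi$ is a rational line, so its integer points are the multiples of some nonzero $u\in\mathbb Z^t$. Our cell is the prism
$$K=\{x\in\mathbb R^t:\ \Pi x\in V,\ \ |\langle x,u\rangle|\le\|u\|^2/2\}.$$

> **Constructing the cell**
>
> 1. Choose the matrices $H_1,\dots,H_J$, and set $A=81I-H-U$.
> 2. Set $\Pi=[I\mid-A^{-1}e_N]$, and let $u$ generate $\mathbb Z^t\cap\ker\Pi$.
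>
> **Rounding a point $x\in\mathbb R^t$**
>
> 1. Find the point $v\in A^{-1}\mathbb Z^N$ closest to $\Pi x$.
> 2. Among the $z\in\mathbb Z^t$ with $\Pi z=v$, return the one that minimizes $|\langle x-z,u\rangle|$.

**Figure 2. The rounding rule whose cells are the translates of $K$.**

### 3.2. Analysis of the cell

We begin with an identity that holds for all Voronoi cells. It is a direct consequence of the divergence theorem, and we claim no novelty for it. We write $|F_z|$ for the area of a facet.

**Lemma 3.1.** *For every full-rank lattice $\Lambda$ and every positive definite $Q$,*
$$\sum_{z\text{ relevant}}\frac{|F_z|}{\|Qz\|}\,z(Qz)^{\mathsf T}=2\det(\Lambda)\,I.$$
*In particular,*
$$\sigma(V_Q(\Lambda))\le\frac{2\operatorname{Tr}Q}{\min_{z\in\Lambda\setminus\{0\}}\|Qz\|}.\tag3$$
*Moreover, if $Q=I$ and $P$ is an orthogonal projection, then*
$$\sum_{z\text{ relevant}}\frac{|F_z|}{\det\Lambda}\cdot\frac{\|Pz\|^2}{\|z\|}=2\operatorname{rank}P.\tag4$$

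*Proof.* Let $\nu_z=Qz/\|Qz\|$. The divergence theorem, applied to each entry, gives
$$\det(\Lambda)\,I=\sum_z\Big(\int_{F_z}x\,dx\Big)\nu_z^{\mathsf T}.$$
Since $F_{-z}=F_z-z$ and $\nu_{-z}=-\nu_z$, the terms for $z$ and $-z$ add up to $|F_z|\,z\nu_z^{\mathsf T}$. Summing this expression over all relevant $z$ counts each pair twice, which proves the identity.

Multiplying the identity on the left by $Q$ and taking traces gives $\sum_z|F_z|\,\|Qz\|=2\det(\Lambda)\operatorname{Tr}Q$, and (3) follows. Multiplying by $P$ instead gives (4). □

Next we show that reduction modulo 1 loses no information about a relevant vector of $V$.

**Lemma 3.2.** *Every relevant vector $v$ of $V$ satisfies $\|v\|_\infty<1/2$.*

*Proof.* Let $x\in V$. Since $\pm w_r\in L$, we have $|\langle x,w_r\rangle|\le\|w_r\|^2/2\le1/(2\cdot72^2)$ for every $r$. Also, $e_a=\sum_rA_{ra}w_r$ and $\sum_r|A_{ra}|\le90$. Thus
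$$|x_a|\le\frac{90}{2\cdot72^2}<\frac14.$$
By Fact 2.5 we may take $x=v/2$. □

The main technical step is to show that short relevant vectors can be detected in the small blocks. For $j\ge1$, define the thresholds
$$m_j=\frac{\alpha N}{36\,(81b)^j}.$$

**Lemma 3.3.** *Let $v$ be a relevant vector of $V$, and let $m=\|Av\|_1$. Suppose that $j=0$, or that $j\ge1$ and $m\le m_j$. Then $j\le J$ and*
$$\frac{\|P_jv\|^2}{\|v\|}\ge3^{-10j-11}\sqrt m.$$

*Proof.* We approximate $v$ by a sparse vector, follow its $\ell_1$ mass through the blocks, and then pass to the Euclidean norm.

The vector $z=Av$ is integral and nonzero. So $m\ge1$, and $z$ has at most $m$ nonzero coordinates. If $j\ge1$, then $m_j\ge1$ implies $N\ge b^j$, and hence $j\le J$.

Using (2), write $v=v'+v''$, where
$$v'=\sum_{i=0}^{2j}81^{-i-1}E^iz.$$
Let $S$ be the support of $v'$, and let $\eta=\|v''\|_1$. Multiplication by $E$ increases both the size of the support and the $\ell_1$ norm by a factor of at most 9. Therefore
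$$|S|\le9^{2j+1}m,\qquad\eta\le m\sum_{i>2j}81^{-i-1}9^i=\frac m{648}\,81^{-j}.\tag5$$

Put $\ell_i=\|P_iv\|_1$, and fix $1\le i\le j$. By (5), the definition of $m_j$, and (1),
$$|S|\le\frac{\alpha N}{4b^j}\le\alpha|B_i|.$$
So the guarantee of $H_i$ applies to $v'_{B_{i-1}}$. Since $H_i$ has column sums 8, we get
$$\begin{aligned}
\|H_iv_{B_{i-1}}\|_\circ&\ge\|H_iv'_{B_{i-1}}\|_\circ-8\eta\\
&\ge4\|v'_{B_{i-1}}\|_\circ-8\eta\\
&\ge4\|v_{B_{i-1}}\|_\circ-12\eta\\
&=4(\ell_{i-1}-\ell_i)-12\eta,
\end{aligned}\tag6$$
where the equality uses Lemma 3.2.

On the other hand, for $a\in B_i$, row $a$ of the equation $Av=z$ reads
$$(H_iv_{B_{i-1}})_a=81v_a-v_{a+1}-z_a,$$
with the convention $v_{N+1}=0$. Since $z_a$ is an integer, summing over $a\in B_i$ gives
$$\|H_iv_{B_{i-1}}\|_\circ\le82\,\ell_i.\tag7$$

Together, (6) and (7) give $\ell_{i-1}\le21.5\,\ell_i+3\eta$, and hence
$$\ell_{i-1}+\eta\le27(\ell_i+\eta).$$
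We apply this for $i=1,\dots,j$. As $\ell_0\ge m/90$ by (2), we obtain $\ell_j+\eta\ge27^{-j}m/90$. This also holds for $j=0$, where no expansion is used.

Outside $S$ the vector $v$ agrees with $v''$. So, by (5),
$$\|(P_jv)_S\|_1\ge\ell_j-\eta\ge27^{-j}m\Big(\frac1{90}-\frac2{648}\Big)\ge\frac{27^{-j}m}{125}.$$
The Cauchy–Schwarz inequality now yields
$$\|P_jv\|^2\ge\frac{(27^{-j}m/125)^2}{9^{2j+1}m}\ge3^{-10j-11}m.$$
Finally, $\|v\|^2\le\|v\|_\infty\|v\|_1\le m$ by Lemma 3.2 and (2). □

**Lemma 3.4.** $\sigma(V)=O(\sqrt N)$.

*Proof.* Divide the relevant vectors into classes according to $m=\|Av\|_1$. Class 0 consists of those with $m>m_1$. For $j\ge1$, class $j$ consists of those with $m_{j+1}<m\le m_j$. Every relevant vector lies in exactly one class, and by Lemma 3.3 the classes with $j>J$ are empty.

Let $\sigma_j$ be the total area of the facets of class $j$, divided by $\operatorname{Vol}(V)$. Apply (4) with $P=P_j$. All terms are nonnegative, so we may keep only those of class $j$. By Lemma 3.3,
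$$\sigma_j\cdot3^{-10j-11}\sqrt{m_{j+1}}\le2n_j\le\frac{2N}{b^j}.$$
Substituting the value of $m_{j+1}$, we get
$$\sigma_j\le4\cdot3^{14}\sqrt{b/\alpha}\,\Big(\frac{3^{12}}{\sqrt b}\Big)^j\sqrt N.$$
Since $\sqrt b=3^{13}$, summing over $j$ gives $\sigma(V)\le6\cdot3^{14}\sqrt{b/\alpha}\,\sqrt N$. Both $b$ and $\alpha$ are absolute constants. □

**Theorem 3.5.** *There is an absolute constant $C$ such that, for every $t$, some centrally symmetric convex polytope of surface area at most $C\sqrt t$ tiles $\mathbb R^t$ by its $\mathbb Z^t$-translates. The polytope can be taken to be a Voronoi cell $V_Q(\mathbb Z^t)$. Its hash family has $\rho(c)=O(1/c^2)$ for all $1<c\le\sqrt t$.*

*Proof.* The case $t=1$ is trivial. For $t\ge2$, we first check that $K$ is a cell for $\mathbb Z^t$. For almost every $x$, there is a unique $v\in L$ with $\Pi x-v\in V$. The integer points $z$ with $\Pi z=v$ form a coset $z_0+\mathbb Zu$. For almost every $x$, exactly one of them satisfies $|\langle x-z,u\rangle|\le\|u\|^2/2$. Thus $K$ is a cell, and $\operatorname{Vol}(K)=1$.

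The body $K$ is the orthogonal product of $K_0=\{x\in u^\perp:\Pi x\in V\}$ and a segment of length $\|u\|\ge1$. The map $\Pi$ is a bijection from $u^\perp$ to $\mathbb R^N$. By Fact 2.1 and Lemma 3.4,
$$\operatorname{Sur}(K)=\sigma(K_0)+\frac2{\|u\|}\le2\sigma(V)+2=O(\sqrt t).$$

To get a Voronoi cell, keep $t$ fixed and let $Q_\epsilon=\Pi^{\mathsf T}\Pi+\epsilon uu^{\mathsf T}$ for $\epsilon>0$. This matrix is positive definite. Let $x\in V_{Q_\epsilon}(\mathbb Z^t)$. The inequalities for $z=\pm u$ say that $|\langle x,u\rangle|\le\|u\|^2/2$. For each of the finitely many relevant vectors $v$ of $V$, fix $z\in\mathbb Z^t$ with $\Pi z=v$. Its inequality gives
$$2\langle\Pi x,v\rangle\le\|v\|^2+\epsilon\big(\langle z,u\rangle^2+\|u\|^2|\langle z,u\rangle|\big).$$
Hence, for any $\delta>0$, we have $V_{Q_\epsilon}(\mathbb Z^t)\subseteq(1+\delta)K$ once $\epsilon$ is small enough. Surface area is monotone under inclusion of convex bodies. Taking $\delta=1/t$, we obtain a Voronoi cell of area at most $e\cdot\operatorname{Sur}(K)$.

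The bound on $\rho(c)$ follows from Lemma 2.6. □

## References

[1] N. Alon and B. Klartag. Economical toric spines via Cheeger's inequality. *Journal of Topology and Analysis*, 2009.

[2] A. Andoni and P. Indyk. Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions. *Proceedings of the Symposium on Foundations of Computer Science*, 2006.

[3] L. Ambrosio, N. Fusco, and D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press, 2000.

[4] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[5] R. Berinde, A. Gilbert, P. Indyk, H. Karloff, and M. Strauss. Combining geometry and combinatorics: A unified approach to sparse signal recovery. *Proceedings of the Allerton Conference*, 2008.

[6] K. Chandrasekaran, D. Dadush, V. Gandikota, and E. Grigorescu. Lattice-based locality sensitive hashing is optimal. *Proceedings of Innovations in Theoretical Computer Science*, 2018.

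[7] M. Charikar, C. Chekuri, A. Goel, S. Guha, and S. Plotkin. Approximating a finite metric by a small number of tree metrics. *Proceedings of the Symposium on Foundations of Computer Science*, 1998.

[8] J. H. Conway and N. J. A. Sloane. *Sphere Packings, Lattices and Groups*. Springer-Verlag, 1993.

[9] M. Datar, N. Immorlica, P. Indyk, and V. Mirrokni. Locality-sensitive hashing scheme based on p-stable distributions. *Proceedings of the Symposium on Computational Geometry*, 2004.

[10] U. Feige, G. Kindler, and R. O'Donnell. Understanding parallel repetition requires understanding foams. *Proceedings of the Conference on Computational Complexity*, 2007.

[11] D. Grayson. Reduction theory using semistability. *Commentarii Mathematici Helvetici*, 1984.

[12] P. Indyk and R. Motwani. Approximate nearest neighbors: Towards removing the curse of dimensionality. *Proceedings of the Symposium on Theory of Computing*, 1998.

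[13] G. Kindler, R. O'Donnell, A. Rao, and A. Wigderson. Spherical cubes and rounding in high dimensions. *Proceedings of the Symposium on Foundations of Computer Science*, 2008.

[14] A. Naor and O. Regev. An integer parallelotope with small surface area. *Journal of Functional Analysis*, 2023.

[15] M. Novaga and L. Song. Asymptotic isoperimetry for parallelohedra. arXiv:2611.34898, 2026.

[16] R. O'Donnell, Y. Wu, and Y. Zhou. Optimal lower bounds for locality-sensitive hashing (except when q is tiny). *ACM Transactions on Computation Theory*, 2014.

[17] A. Paz and C. P. Schnorr. Approximating integer lattices by lattices with cyclic factor groups. *Proceedings of ICALP*, 1987.

[18] R. Raz. A counterexample to strong parallel repetition. *Proceedings of the Symposium on Foundations of Computer Science*, 2008.

[19] O. Regev and N. Stephens-Davidowitz. A reverse Minkowski theorem. *Annals of Mathematics*, 2024.

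[20] N. Sommer, M. Feder, and O. Shalvi. Low-density lattice codes. *IEEE Transactions on Information Theory*, 2008.

[21] D. Spielman. Linear-time encodable and decodable error-correcting codes. *IEEE Transactions on Information Theory*, 1996.

## A. Expanders and collision probabilities

*Proof of Lemma 2.2.* Let each column pick 8 rows independently and uniformly at random, and let $H_{ra}$ be the number of times that column $a$ picks row $r$.

Consider a set of $s\le2^{-18}k/\beta$ columns, and expose its $8s$ picks in order. Call a pick *repeated* if its row was picked earlier. Given the past, each pick is repeated with probability at most $8s/k$. If the set picks fewer than $6s$ distinct rows, then at least $2s$ picks are repeated. The probability that this happens for some set of size $s$ is at most
$$\Big(\frac{e\beta k}s\Big)^s\,2^{8s}\Big(\frac{8s}k\Big)^{2s}=\Big(\frac{2^{14}e\beta s}k\Big)^s\le\Big(\frac e{16}\Big)^s.$$
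The sum over $s\ge1$ is less than 1. So we can fix $H$ such that every such set picks at least $6s$ distinct rows.

Now let $y$ be as in the lemma. Order its support so that the weights $\operatorname{dist}(y_a,\mathbb Z)$ form a nonincreasing sequence $\omega_1\ge\omega_2\ge\cdots$. List the picks of these columns in this order, and let $r_i$ be the number of repeated picks of the $i$-th column. Then $r_1+\dots+r_s\le2s$ for every $s$. Summation by parts gives $\sum_ir_i\omega_i\le2\sum_i\omega_i$.

By the triangle inequality, the distance of $(Hy)_r$ from $\mathbb Z$ is at least the weight of the first pick of row $r$, minus the weights of its repeated picks. Hence
$$\|Hy\|_\circ\ge\sum_i(8-r_i)\omega_i-\sum_ir_i\omega_i\ge4\sum_i\omega_i=4\|y\|_\circ.\qquad\square$$

*Proof of Lemma 2.6.* If $x\in K$ and $x-y\notin K$, then the segment between these points leaves $K$ through a facet. Therefore
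$$\operatorname{Vol}(K\setminus(K+y))\le\sum_F|F|\max\{-\langle y,\nu_F\rangle,0\},$$
where $\nu_F$ is the outer unit normal of the facet $F$. Averaging over $y=\Delta g$ gives
$$1-p(\Delta)\le\frac{\operatorname{Sur}(K)\,\Delta}{\sqrt{2\pi t}}\le\frac{\kappa\Delta}2.$$
In particular, $p(1/\kappa)\ge1/2$.

For an upper bound, let $f$ be the Fourier transform of the indicator function of $K$. Then $|f|\le1$, $\int|f|^2=1$, and
$$p(\Delta)=\int|f(\xi)|^2\exp\big[-2\pi^2\Delta^2\|\xi\|^2/t\big]\,d\xi.$$
This shows that $p$ is decreasing, so $\rho(c)\le1$. A ball of radius $r$ in $\mathbb R^t$ has volume at most $(2\pi er^2/t)^{t/2}$. Splitting the integral at $\|\xi\|^2=t/(2\pi e^3)$, we obtain, for $\Delta\le\sqrt t$,
$$p(\Delta)\le e^{-t}+e^{-\pi\Delta^2/e^3}\le2e^{-\Delta^2/7}.$$

The isoperimetric inequality gives $\kappa\ge2$, so this bound applies to $\Delta=c/\kappa$. If $c^2\le10\kappa^2$, the lemma follows from $\rho(c)\le1$. Otherwise $\ln2\le c^2/(14\kappa^2)$, and
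$$\rho(c)\le\frac{\ln2}{c^2/(7\kappa^2)-\ln2}\le\frac{14\kappa^2\ln2}{c^2}\le\frac{10\kappa^2}{c^2}.\qquad\square$$

## B. Convex cells for arbitrary lattices

In this section we choose the matrix $Q$ directly and apply the bound (3). This costs a polylogarithmic factor, but it works for every lattice. We treat the general case first, and then return to the grid. Throughout, $t\ge2$.

### B.1. Arbitrary lattices

The first lemma converts a bound on the number of short vectors into a cell.

**Lemma B.1.** *Let $\Lambda\subset\mathbb R^t$ be a full-rank lattice, and let $R$ be an invertible matrix with*
$$\sum_{z\in\Lambda\setminus\{0\}}e^{-\pi\|Rz\|^2}\le\frac12.$$
*Put $h=\lceil\log_2t\rceil+1$. There is a positive definite $Q$ such that*

- $\operatorname{Tr}Q\le53h\|R\|_F$,
- $\|Qz\|\ge1$ *for all $z\in\Lambda\setminus\{0\}$, and*
- $\|Qx\|\ge(h/\sqrt t)\|Rx\|$ *for all $x\in\mathbb R^t$.*

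*Consequently, $\sigma(V_Q(\Lambda))\le106h\|R\|_F$.*

*Proof.* The terms for $z$ and $-z$ alone show that $\|Rz\|^2\ge(\ln4)/\pi>1/4$ for $z\ne0$. For $0\le j\le h$, let
$$S_j=\{z\in\Lambda:\ 2^{j-2}<\|Rz\|^2\le2^{j-1}\}.$$
The hypothesis gives $|S_j|\le\frac12e^{\pi2^{j-1}}$. Every nonzero lattice vector either lies in some $S_j$ or has $\|Rz\|^2>t$.

Let $G_j$ be a matrix of independent $N(0,1)$ entries, with $k_j=40\cdot2^j$ rows and $t$ columns. For a fixed $y$, the chi-squared tail bound [4] gives
$$\Pr\big[\|G_jy\|^2<k_j\|y\|^2/2\big]\le e^{-k_j/16}.$$
Hence, with probability greater than $1/2$, we have $\|G_jRz\|^2\ge k_j2^{j-3}$ for all $z\in S_j$. By Markov's inequality, $\|G_jR\|_F^2\le2k_j\|R\|_F^2$ with probability at least $1/2$. Fix $G_j$ with both properties, and set
$$X_j=\sqrt{\frac8{k_j2^j}}\;G_jR\quad(0\le j\le h),\qquad X_{h+1}=\frac h{\sqrt t}\,R.$$
Every nonzero $z\in\Lambda$ satisfies $\|X_jz\|\ge1$ for some $j$.

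Let $\|\cdot\|_*$ denote the sum of the singular values. This is a norm, and it satisfies $\|M\|_*\le\sqrt{\operatorname{rank}M}\,\|M\|_F$. For $j\le h$ we get
$$\|X_j\|_*\le\sqrt{k_j}\cdot\sqrt{16\cdot2^{-j}}\,\|R\|_F\le26\|R\|_F,$$
and also $\|X_{h+1}\|_*\le h\|R\|_F$.

Stack the matrices $X_j$ into one matrix $X$, and let $Q=(X^{\mathsf T}X)^{1/2}$. Then $\|Qx\|=\|Xx\|\ge\max_j\|X_jx\|$. This gives the second and third properties, and shows that $Q$ is positive definite. Moreover,
$$\operatorname{Tr}Q=\|X\|_*\le\sum_j\|X_j\|_*\le53h\|R\|_F.$$
The last assertion follows from (3). □

To find $R$, we use the reverse Minkowski theorem of Regev and Stephens-Davidowitz. Below, sublattices may have any rank, and their determinants are taken in their spans.

**Fact B.2** ([19])**.** *Let $\Lambda\subset\mathbb R^t$ be a lattice all of whose sublattices have determinant at least 1. Then, for $r=10(\log t+2)$,*
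$$\sum_{z\in\Lambda}e^{-\pi r^2\|z\|^2}\le\frac32.$$

Sublattices of small determinant are also an obstruction to cells of small area.

**Lemma B.3.** *If $\Lambda'\subseteq\Lambda$ has rank $m\ge1$, then $\sigma^*(\Lambda)\ge2\sqrt m/\det(\Lambda')^{1/m}$.*

*Proof.* Let $K$ be a cell for $\Lambda$, and let $W$ be the span of $\Lambda'$. For almost every $y\in W^\perp$, the $\Lambda'$-translates of the slice $K_y=K\cap(y+W)$ are disjoint up to null sets. So $\operatorname{Vol}(K_y)\le\det\Lambda'$, where volume and area are now taken in $y+W$.

The unit ball of $\mathbb R^m$ contains a cube of side $2/\sqrt m$. Hence the isoperimetric inequality gives, for slices of positive volume,
$$\operatorname{Sur}(K_y)\ge2\sqrt m\,\operatorname{Vol}(K_y)^{1-1/m}\ge\frac{2\sqrt m}{\det(\Lambda')^{1/m}}\operatorname{Vol}(K_y).$$
We integrate over $y$ and use the standard slicing inequality $\operatorname{Sur}(K)\ge\int\operatorname{Sur}(K_y)\,dy$ (see [3]). □

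**Theorem B.4.** *For every full-rank lattice $\Lambda\subset\mathbb R^t$ there is a positive definite $Q$ with*
$$\sigma(V_Q(\Lambda))\le O(\log^{5/2}t)\cdot\sigma^*(\Lambda).$$

*Proof.* We filter $\Lambda$ by its densest sublattices, as in [11, 19]. Choose a nonzero sublattice $\Lambda_1$ that minimizes $\det(\Lambda_1)^{1/\operatorname{rank}\Lambda_1}$. Project $\Lambda$ orthogonally to $\Lambda_1$, and repeat. Taking preimages gives a chain
$$\{0\}=\Lambda_0\subset\Lambda_1\subset\dots\subset\Lambda_k=\Lambda,$$
in which each $\Lambda_i$ contains all points of $\Lambda$ in its span.

Let $W_i$ be the orthogonal complement of $\operatorname{span}\Lambda_{i-1}$ in $\operatorname{span}\Lambda_i$. Let $d_i=\dim W_i$, and let $\pi_i$ be the orthogonal projection onto $W_i$. Put $\delta_i=\det(\pi_i\Lambda_i)^{1/d_i}$. Minimality at step $i$ has two consequences. First, every sublattice of $\delta_i^{-1}\pi_i\Lambda_i$ has determinant at least 1. Second, $\delta_i^{d_i}\delta_{i+1}^{d_{i+1}}\ge\delta_i^{d_i+d_{i+1}}$, so $\delta_1\le\dots\le\delta_k$.

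Let $D$ act on each $W_i$ as multiplication by $1/\delta_i$. We claim that every sublattice $M$ of $D\Lambda$ has determinant at least 1. Put $M_i=M\cap D\Lambda_i$. Then $\det M$ is the product, over $i$, of the determinant of the projection of $M_i$ orthogonally to $M_{i-1}$. Projecting further onto $W_i$ preserves the rank of this lattice and does not increase its determinant. The result is a sublattice of $\delta_i^{-1}\pi_i\Lambda_i$, which proves the claim.

By Fact B.2, the matrix $R=rD$ satisfies the hypothesis of Lemma B.1. It remains to bound $\|D\|_F$. The lattice $\Lambda_i$ has rank $s_i=d_1+\dots+d_i$ and determinant at most $\delta_i^{s_i}$. Lemma B.3 therefore gives $\delta_i^{-2}\le\sigma^*(\Lambda)^2/(4s_i)$, and
$$\|D\|_F^2=\sum_i\frac{d_i}{\delta_i^2}\le\frac{\sigma^*(\Lambda)^2}4\sum_i\frac{d_i}{s_i}\le\frac{\sigma^*(\Lambda)^2}4\,(1+\ln t).$$
Thus $\|R\|_F=O(\log^{3/2}t)\,\sigma^*(\Lambda)$, and Lemma B.1 completes the proof. □

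### B.2. Grid cells of small diameter

For the grid we can count lattice points directly, and the third property in Lemma B.1 controls the diameter.

**Theorem B.5.** *For every $t\ge2$ there is a positive definite $Q$ such that $V_Q(\mathbb Z^t)$ has surface area $O(\sqrt t\log^{3/2}t)$ and lies in the ball of radius $4\sqrt t$ about the origin.*

*Proof.* Choose $r>0$ with $\pi r^2=\ln(8t)$. Then
$$\sum_{z\in\mathbb Z^t}e^{-\pi r^2\|z\|^2}\le\Big(1+\frac3{8t}\Big)^t<\frac32.$$
So Lemma B.1 applies with $R=rI$. Since $\|R\|_F=r\sqrt t$, the area is $O(\sqrt t\log^{3/2}t)$.

Let $x\in V_Q(\mathbb Z^t)$. Round the coordinates of $x$ independently to adjacent integers, so that the resulting random point $z$ has mean $x$. Each coordinate has variance at most $1/4$. Since the origin is a closest grid point to $x$ with respect to $Q$,
$$\langle x,Qx\rangle\le\mathbb E\,\langle x-z,Q(x-z)\rangle\le\frac{\operatorname{Tr}Q}4\le\frac{53}4\,hr\sqrt t.$$
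All eigenvalues of $Q$ are at least $hr/\sqrt t$. Hence $\|x\|^2\le53t/4<16t$. □
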